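\documentclass[12pt,onecolumn,oneside]{IEEEtran}

\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator*{\Prob}{Prob}
\newcommand{\ind}{\mathds{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}_5}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Computational Cost of Estimating\\ the Rate-Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much computation is needed to estimate the rate-distortion
function of a real-valued source from data, under squared-error distortion.
For blocks of length $m$ with bounded energy per letter, the plug-in
estimator is uniformly consistent with a number of samples exponential
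in $m$. Our main result is that, under the randomized gap exponential-time
hypothesis, no estimator of any kind is uniformly consistent in time
exponential in $m$. Thus, given $n$ blocks whose length is a small multiple
of $\log n$, the plug-in converges at a polynomial rate, while the
worst-case error per letter of every polynomial-time estimator fails to
tend to zero. The threshold is exact: any superexponential time budget
suffices. The same barrier applies to estimating the optimal reproduction
distribution, to designing vector quantizers, and to approximating the
nonparametric maximum likelihood of a Gaussian mixture to within
$o(\log n)$ nats per observation. The proof uses a zero-knowledge encoding
to build a source that can be simulated without solving a given formula,
but which nearly meets a Shannon-type lower bound only if the formula can
be satisfied.
\end{abstract}

\section{Introduction}

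Suppose that $n$ independent blocks of $m$ letters are observed from an
unknown source on a finite alphabet. The entropy of their empirical
distribution is an accurate estimate of the block entropy once $n$ exceeds
a suitable exponential in $m$; see, e.g., \cite{AK01}\cite{Pan03}. It is
also cheap, since computing it takes little longer than reading the data.
In the lossless problem, then, whoever has enough data can also afford to
use them.

The corresponding lossy problem was studied by Harrison and
Kontoyiannis \cite{HK08}. They proved that the {\bf plug-in estimator}, the
rate-distortion function of the empirical distribution, is strongly
consistent under mild conditions, and always so for squared error
on $\RR^m$. They proposed to account for memory in the source by taking $m$
large, and to compute the estimate by discretizing the reproduction
alphabet and running the Blahut-Arimoto algorithm \cite{Bla72}\cite{Ari72}.
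Their theorems concern a fixed $m$. Here we ask whether the proposal, or
any substitute for it, remains feasible at the block lengths that the data
can support.

One might expect so, because both the sample size and the size of a grid
in $\RR^m$ are exponential in $m$. But the two exponentials behave
differently. An error of $\delta$ nats per letter requires only
$C^m\delta^{-2}$ samples, with $C$ independent of $\delta$, whereas the
grid has $(1/\delta)^{\Theta(m)}$ points. We show that a growing base in
the running time is a property of the problem and cannot be removed by a
better method.

The lower bounds below assume the randomized {\bf gap exponential-time
hypothesis} (Gap-ETH) \cite{Din16}\cite{MR17}, which is stated in
Section~\ref{s:results}. Fix a distortion level $D\in(0,1)$ per letter, and
call an estimator of the per-letter rate-distortion function {\bf uniformly
consistent} if its error tends to zero in probability, uniformly over all
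block distributions on the ball $\{x\in\RR^m:|x|^2\le m\}$. Our results have
the following three corollaries.

\vskip 1ex
\begin{cor}\label{c:poly}
If $m=o(\log n)$, there is a uniformly consistent estimator that runs in
time polynomial in $n$. If $m=\lfloor\alpha\log n\rfloor$ for a small enough
rational $\alpha>0$, the plug-in has expected error at most $n^{-1/4}$, but
under Gap-ETH no estimator that runs in time polynomial in $n$ is uniformly
consistent.
\end{cor}

\vskip 1ex
\begin{cor}\label{c:threshold}
Assume Gap-ETH, and let $(\ell_m)$ be a nondecreasing sequence of positive
integers, computable in time polynomial in $m$. There is an estimator that
runs in time $O(e^{m\ell_m})$ and is uniformly consistent as $m\to\infty$
if and only if $\ell_m\to\infty$. In that case $e^{O(m)}$ samples suffice.
\end{cor}

\vskip 1ex
\begin{cor}\label{c:mle}
Assume Gap-ETH. For every $C$ there is a $\delta>0$ such that no randomized
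algorithm running in time $O(n^C)$ computes the maximum log-likelihood of a
Gaussian location mixture,
\[ \sup_Q\frac1n\sum_{j=1}^n\log\int(2\pi)^{-m/2}e^{-|x_j-y|^2/2}\,Q(dy), \]
to within $\delta\log n$, even for data in dimension $m=O(\log n)$.
\end{cor}
\vskip 1ex

Section~\ref{s:results} states the theorems behind these corollaries, and
Section~\ref{s:examples} gives examples that locate the difficulty.
Section~\ref{s:further} treats the optimal reproduction distribution and
sources with memory. The proofs are in Section~\ref{s:proofs}.

Much of the work since \cite{HK08} has aimed at avoiding the grid, by means
of variational bounds \cite{YM22}, neural parametrizations \cite{LHS22} or
moving particles \cite{YENM23}; see \cite{Wu26} for a survey. The best-known
obstacle for these methods is statistical: a rate of $R$ nats calls for
about $e^R$ samples \cite{LHS22}. The obstacle found here is present when
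samples are plentiful. This also distinguishes it from the hardness of
approximating the entropy of a distribution given by a sampler
\cite{GSV99}, where the time allowed is too short to collect the data that
the plug-in needs. For Gaussian mixtures, certified algorithms for the
maximum likelihood estimator are given in \cite{PS25}\cite{GM26}. Testing
the optimality of a reproduction distribution amounts to maximizing a
Gaussian kernel density estimate. That problem has quasi-polynomial
approximation algorithms \cite{LLM21}; its hardness was proved for the box
kernel, and left open for the Gaussian kernel, in \cite{LMW23}.

The main difficulty in the proof is that the rate-distortion function is an
average. A single well-hidden reproduction point typically serves an
exponentially small fraction of the source, so it has a negligible effect
on the rate. To change the rate by a fixed amount {\em per letter}, we must
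hide an entire codebook, and the source must be close to the mixture of the
backward channels of its codewords. A reduction therefore has to produce
this mixture without being able to produce any of its components. That is
the task of the simulator in a zero-knowledge proof.

Several ideas in our construction come from elsewhere. Broadbent and Grilo
\cite{BG22} used locally simulatable encodings to overcome the analogous
difficulty for the quantum marginal problem. Our masking step is a version
of the randomized tableaux of \cite{Kil88}\cite{DFKNS92}; see also
\cite{ISW03}. Treating a noisy observation as a sparse set of random probes
follows \cite{DDF14}. Finally, we store order $b\log b$ symbols in $b$
angles by a robust form of the coin-weighing argument of Erd\H{o}s and
R\'enyi \cite{ER63}. The versions we need are all proved below.

\section{Main Results}\label{s:results}

We write $|\cdot|$ for the Euclidean norm and $H(\cdot\|\cdot)$ for relative
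entropy, and all logarithms are natural. For a distribution $P$ on $\RR^m$,
let
\[ R(P,\Delta):=\inf\{I(X;Y):X\sim P,\ E|X-Y|^2\le\Delta\},
\qquad R_m(P,D):=\frac1mR(P,mD), \]
where $Y$ takes values in $\RR^m$. Let $\PP_m$ be the set of distributions
on $\BB:=\{x:|x|^2\le m\}$. For these, $R_m(P,D)=0$ when $D\ge1$, and we
fix $D\in(0,1)$ throughout. The empirical distribution of $n$ independent
blocks with law $P$ is denoted by $P_n$.

\subsection{Estimators and Their Cost}

An {\bf estimator} is a randomized algorithm that is given $m$ and can draw
independent blocks from $P$. It reads real numbers digit by digit, and its
running time counts bit operations. The number of samples is restricted
only by the running time. We say that the estimator has {\bf accuracy}
$\delta_m$ if its output $\hat R$ satisfies
\[ \Prob\{|\hat R-R_m(P,D)|\le\delta_m\}\ge2/3 \]
for all $P\in\PP_m$ and all large $m$.

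Our complexity assumption is the following.

\begin{quote}
{\em Gap-ETH.} There are constants $c_0,\gamma_0>0$ and $d_0$ with this
property. Consider 3-CNF formulas with $N$ clauses in which each variable
occurs at most $d_0$ times. No randomized algorithm running in time
$O(e^{c_0N})$ distinguishes, with success probability $2/3$, the satisfiable
formulas from those for which every assignment violates at least
$\gamma_0N$ clauses.
\end{quote}

We call formulas of the second kind {\em far}. The hypothesis is usually
stated for formulas with linearly many clauses \cite{Din16}\cite{MR17}; the
bound on occurrences is then obtained by the linear-size reduction
of \cite{PY91}.

\subsection{Samples and Time}

We begin with two upper bounds. They use standard methods, and their role
is to show that the lower bound is computational and that its threshold is
exact. Both hold with a constant $A$ that depends only on $D$.

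\vskip 1ex
\begin{thm}\label{t:samples}
For all $m,n\ge1$ and $P\in\PP_m$,
\[ E|R_m(P_n,D)-R_m(P,D)|\le e^{Am}/\sqrt n. \]
\end{thm}
\vskip 1ex

A bound of order $n^{-1/2}$ for the Lagrangian, with a dimension-dependent
constant, is given in \cite{YENM23}. Bounds of the present form are known
for entropic optimal transport \cite{RS22}.

\vskip 1ex
\begin{thm}\label{t:ub}
For all $m\ge1$, $\delta\in(0,1]$ and $P\in\PP_m$, the plug-in with a
discretized reproduction alphabet has expected error at most $\delta/3$,
using at most $e^{Am}\delta^{-2}$ samples and time $(2/\delta)^{Am}$.
\end{thm}
\vskip 1ex

The next theorem is the main result of the paper.

\vskip 1ex
\begin{thm}\label{t:lb}
Assume Gap-ETH. There are constants $c>0$ and $\delta_0=\delta_0(D)>0$ such
that:
\begin{itemize}
\item[(i)] For each fixed $\delta\in(0,\delta_0]$, no estimator with
accuracy $\delta$ runs in time $O\big((\log(1/\delta))^{cm}\big)$.
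\item[(ii)] No estimator with accuracy $1/m$, that is, one nat per block,
runs in time $O\big((\log m)^{cm}\big)$.
\end{itemize}
\end{thm}
\vskip 1ex

In particular, for every $C$ there is a $\delta>0$ such that accuracy
$\delta$ is out of reach in time $C^m$. The proof is an unconditional
reduction, which turns a formula with $N$ clauses into a source of block
length $O(N/\log\log(1/\delta))$. Gap-ETH enters only in its last step.

These are worst-case asymptotic statements, and the constants in our proof
are far from practical values. Also, although Theorems~\ref{t:ub}
and~\ref{t:lb} determine when consistency is possible, they do not determine
the best base of the exponential at a given accuracy. It lies between a
power of $\log(1/\delta)$ and a power of $1/\delta$.

\section{Examples}\label{s:examples}

\subsection{Finite Reproduction Alphabets}

If the reproduction letters are confined to a fixed finite set $\hat A$,
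the Blahut-Arimoto algorithm can be run on all of $\hat A^m$. At any given
slope, it finds the plug-in Lagrangian to within $\delta$ per letter in
$O(1/\delta)$ iterations, each of which involves $n|\hat A|^m$ terms; see
Section~\ref{s:ub}. The base of the exponential does not depend
on $\delta$. So Theorem~\ref{t:lb} describes an effect of the continuous
reproduction alphabet.

\subsection{Sources on a Torus}\label{ex:torus}

Let $I_j$ denote the modified Bessel functions. Given $\kappa\in(0,1/80]$,
define $a>0$ and $r_*$ by
\[ a^2:=\kappa I_0(\kappa)/I_1(\kappa),\qquad r_*:=\kappa/a. \]
Let $m=2k$, and consider sources on the product of $k$ circles of
radius $a$. We identify a point $x$ of this torus with its angles
$\psi=(\psi_1,\dots,\psi_k)$, and take all densities with respect to the
uniform distribution $U$. If $y\in\RR^{2k}$ has polar coordinates
$(r_i,\theta_i)$ in the $i$th plane, then
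\[ e^{-|x-y|^2/2}=\prod_{i=1}^kg(r_i)\,\mu_{r_i}(\psi_i-\theta_i), \]
where
\[ g(r):=e^{-(a^2+r^2)/2}I_0(ar),\qquad
\mu_r(\alpha):=e^{ar\cos\alpha}/I_0(ar). \]
Let $\mu_y$ be the distribution with density
$\prod_i\mu_{r_i}(\psi_i-\theta_i)$. For every distribution $\nu$ on the
torus,
\begin{equation}\label{e:identity}
H(\nu\|U)+\tfrac12E_\nu|X-y|^2=H(\nu\|\mu_y)-\sum_i\log g(r_i).
\end{equation}

Lemma~\ref{l:circle} below shows that $g$ is maximized at $r_*$. At that
radius, each circle contributes distortion $D_*:=a^2-r_*^2$ and relative
entropy $H_*:=H(\mu_{r_*}\|U)$, and $-\log g(r_*)=H_*+D_*/2$. Suppose $P$
has a bounded density. Applying \eqref{e:identity} to the law of $X$ given
$Y$, and using $E\,H(P_{X|Y}\|U)=I(X;Y)+H(P\|U)$, we obtain an analog of the
Shannon lower bound,
\begin{equation}\label{e:slb}
R(P,kD_*)\ge S(P):=kH_*-H(P\|U).
\end{equation}
Equality holds if $P$ is a mixture of distributions $\mu_y$ with all radii
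equal to $r_*$, whatever the distribution of the angles $\theta$.

\subsection{Easy Entropy and a Hard Rate-Distortion Function}

Up to scaling, the sources used for Theorem~\ref{t:lb} are of the kind just
described. They can be sampled in time polynomial in $m$, and their density
and entropy can be approximated in time $e^{O(m)}$, with an absolute
constant in the exponent (Section~\ref{s:finish}). What is hard is to tell
whether \eqref{e:slb} is nearly tight. The lower bound thus persists even
if the estimator is handed the program that generates the data.

\section{Further Results}\label{s:further}

\subsection{Finding a Good Reproduction Distribution}

For a distribution $Q$ on $\RR^m$ and $\lambda\ge0$, put
\[ F(P,Q,\lambda):=-E_{X\sim P}\log E_{Y\sim Q}\,e^{-\lambda|X-Y|^2}. \]
The rate per letter achieved by random codebooks drawn from $Q$ is
\cite{HK08}
\[ R_m(P,Q,D)=\frac1m\sup_{\lambda\ge0}[F(P,Q,\lambda)-\lambda mD], \]
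and its infimum over $Q$ is $R_m(P,D)$. Call $Q$ {\bf $\delta$-optimal} if
$R_m(P,Q,D)\le R_m(P,D)+\delta$. Nearly optimal distributions of exponential
size always exist, but they cannot be found in exponential time.

\vskip 1ex
\begin{thm}\label{t:design}
Every $P\in\PP_m$ has an $O(1/m)$-optimal distribution with $e^{O(m)}$
atoms, where the constants depend only on $D$. Under Gap-ETH there is a
$c>0$ such that, for every small enough fixed $\delta$, no algorithm running
in time $O((\log(1/\delta))^{cm})$ lists the atoms and weights of a
$\delta$-optimal distribution with probability $2/3$, for all $P\in\PP_m$
and all large $m$.
\end{thm}
\vskip 1ex

The same lower bound holds for the design of variable-rate vector
quantizers. Indeed, suppose a quantizer has codewords $y_j$, whose lengths
$l_j$ in nats satisfy Kraft's inequality. If its distortion per letter is at
most $D$ and its rate per letter is at most $R_m(P,D)+\delta$, then
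$Q(y_j)\propto e^{-l_j}$ is $\delta$-optimal, since
$F(P,Q,\lambda)\le E\min_j[l_j+\lambda|X-y_j|^2]$.

\subsection{Sources with Memory}

Concatenate independent blocks with law $P\in\PP_m$, and shift the sequence
by an offset uniform on $\{0,\dots,m-1\}$. The result is a real-valued
stationary ergodic source. Its full rate-distortion function is $R_m(P,D)$,
because a long window consists of independent blocks and two fragments of
bounded energy, and the offset costs only $\log m$ nats in total. A sample
path can be generated from samples of $P$. Hence Theorem~\ref{t:lb} also
applies to estimating the full rate-distortion function of such a source
from one sample path, even when $m$ is known.

\section{Proofs}\label{s:proofs}

We use the Lagrangian representation \cite{Csi74}
\[ mR_m(P,D)=\sup_{\lambda\ge0}[F(P,\lambda)-\lambda mD],\qquad
F(P,\lambda):=\inf_QF(P,Q,\lambda). \]
For $P\in\PP_m$ we may take $Q$ to be supported on $\BB$, since projection
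onto $\BB$ does not increase distances to points of $\BB$. The ball has a
net of radius $\sqrt{mD/2}$ with at most $(16/D)^{m/2}$ points, and the
uniform distribution $Q_0$ on this net satisfies
\begin{equation}\label{e:net}
F(P,Q_0,\lambda)-\lambda mD\le\tfrac m2[\log(16/D)-\lambda D]\le0
\quad\text{for }\lambda\ge\Lambda:=D^{-1}\log(16/D).
\end{equation}
Consequently, for all $P\in\PP_m$,
\begin{equation}\label{e:dual}
mR_m(P,D)=\max_{0\le\lambda\le\Lambda}[F(P,\lambda)-\lambda mD].
\end{equation}
Write $f_{Q,\lambda}(x):=E_Qe^{-\lambda|x-Y|^2}$. For $x\in\BB$, $Q$
on $\BB$ and $\lambda\le\Lambda$, the function $\log f_{Q,\lambda}(x)$ lies
in $[-4\Lambda m,0]$. It is $4m$-Lipschitz in $\lambda$ and
$4\Lambda\sqrt m$-Lipschitz in $x$. Thus, for any coupling $(X,X')$ of
$P,P'\in\PP_m$,
\begin{equation}\label{e:cont}
|R_m(P,D)-R_m(P',D)|\le4\Lambda m^{-1/2}E|X-X'|.
\end{equation}
In particular, rounding the data to $O(m+\log(1/\delta))$ digits has a
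negligible effect at accuracy $\delta$.

\subsection{Proof of Theorem~\ref{t:samples}}

Let $\Gamma(v):=(v^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that
$\ip{\Gamma(v)}{\Gamma(v')}=e^{\ip v{v'}}$. Then
\[ f_{Q,\lambda}(x)=\Big\langle\Gamma\big(x,|x|^2/\sqrt m\big),\
E_Q\big[e^{-\lambda|Y|^2}\Gamma(2\lambda Y,-\lambda\sqrt m)\big]\Big\rangle. \]
The two vectors have norms at most $e^m$ and $e^{5\Lambda^2m/2}$. By the
Cauchy-Schwarz inequality, the Rademacher average of the class
$\{f_{Q,\lambda}\}$ is at most $e^{m+5\Lambda^2m/2}/\sqrt n$. The logarithm
is $e^{4\Lambda m}$-Lipschitz on the range of these functions, so
symmetrization and the contraction principle \cite[Ch.~11]{BLM13} give
\begin{equation}\label{e:uniform}
E\sup_{Q\text{ on }\BB,\ \lambda\le\Lambda}
|F(P_n,Q,\lambda)-F(P,Q,\lambda)|\le e^{O(m)}/\sqrt n.
\end{equation}
The theorem follows from \eqref{e:dual}.

\subsection{Proof of Theorem~\ref{t:ub}}\label{s:ub}

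Take $n=e^{O(m)}\delta^{-2}$ so that the plug-in has expected error at most
$\delta/6$. For $\epsilon\in(0,1]$, project onto $\BB$ those points of
$\epsilon\mathbb{Z}^m$ that lie within $\epsilon\sqrt m$ of it. A volume
comparison shows that the resulting set $\mathcal G$ has
$(O(1/\epsilon))^m$ points. Restricting $Q$ to $\mathcal G$ increases
$F(P_n,\lambda)$ by at most $4\Lambda\epsilon m$.

On $\mathcal G$, start from the uniform distribution $Q_1$ and run the
Blahut-Arimoto iteration
$Q_{j+1}(y)=Q_j(y)E_{P_n}[e^{-\lambda|X-y|^2}/f_{Q_j,\lambda}(X)]$. The
values $F(P_n,Q_j,\lambda)$ are nonincreasing, and they exceed the minimum
by at most $E_{Q^*}\log(Q_{j+1}/Q_j)$, where $Q^*$ is a minimizer. Summing
gives the classical error bound $j^{-1}\log|\mathcal G|$ after $j$ steps
\cite{Bla72}\cite{Bou73}. Do this for each multiple $\lambda$ of $\epsilon$
in $[0,\Lambda]$, with $j=\lceil\log|\mathcal G|/(\epsilon m)\rceil$, and
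use \eqref{e:dual}. This computes $R_m(P_n,D)$ to within $O(\epsilon)$, in
time $n|\mathcal G|$ times a polynomial in $m/\epsilon$. Finally, take
$\epsilon$ to be a small multiple of $\delta$, and enlarge $A$ as needed.

\subsection{Construction of the Source}\label{s:construction}

Fix a formula with $N$ clauses that is either satisfiable or far. We use the
absolute constants
\[ w:=256\cdot801^2,\qquad t:=800w, \]
and then constants $\gamma$ and $B$, chosen below in that order, which
depend only on $\gamma_0$ and $d_0$. The last parameter is an integer $b$
with $b_0\le b\le(\log N)^{1/3}$, where $b_0$ is large in terms of these
constants and $D$. Until the end of Section~\ref{s:finish}, implied
constants do not depend on $b$, $N$ or $D$. Put
\[ \kappa:=b^{-14},\qquad\varepsilon:=\kappa^{85b},\qquad\eta:=\kappa^{100b}. \]
The two kinds of formulas will be separated by a rate of order
$\varepsilon$ per letter, while the simulation error will be of
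order $\eta$.

\subsubsection{Masking a Solution}

Replace each Boolean variable by an {\em unknown} $\zeta_l$ in the
field $\FF$. A {\em test} $\tau$ is a condition $L_\tau(\zeta)\ne0$, where
$L_\tau$ is affine in at most three unknowns. For each unknown we use the
three forms $\zeta_l-2$, $\zeta_l-3$ and $\zeta_l-4$. For each clause we use
the sum of its literals, written as $\zeta_l$ or $1-\zeta_l$. If the formula
is satisfiable, some $\zeta$ passes all tests. If it is far, every $\zeta$
fails at least $\gamma_0N/d_0$ tests, because resetting a non-Boolean
unknown affects at most $d_0$ clauses.

Next we introduce a larger system of {\em variables} and {\em constraints}
over $\FF$. Each unknown has $t$ shares $\zeta_{l,i}$, indexed by a column
$i\in\mathbb Z_t$. Each test $\tau$ has its own variables $z_{j,i}$ for rows
$0\le j\le t$, and $\sigma_j,\rho_{j,i}$ for rows $1\le j\le t$. Writing
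$L'_\tau$ for the linear part of $L_\tau$, the constraints of $\tau$ are
\begin{subequations}\label{e:mask}
\begin{align}
z_{0,i}&=L'_\tau(\zeta_{\cdot,i})+L_\tau(0)\ind\{i=0\},\\
z_{j,i}&=\sigma_jz_{j-1,i}+\rho_{j,i}-\rho_{j,i+1},\qquad1\le j\le t,
\label{e:row}\\
z_{t,i}&=\ind\{i=0\},
\end{align}
\end{subequations}
for all $i\in\mathbb Z_t$. Each constraint involves at most five variables,
and each variable occurs in $O(1)$ constraints. The numbers $N_v$ of
variables and $N_c$ of constraints are both at least $N$ and both $O(N)$.

Set $\zeta_l:=\sum_i\zeta_{l,i}$. Summing \eqref{e:mask} over $i$ gives
$\sigma_1\cdots\sigma_tL_\tau(\zeta)=1$, so every failed test forces a
violated constraint. Hence there is a constant $\gamma\in(0,1)$ such that,
for a far formula, every assignment violates at least $\gamma N_c$
constraints.

Let $T$ be a set of tests. Its subsystem consists of their variables and
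constraints, together with the shares of their unknowns. If $\zeta$ passes
the tests in $T$, let $\MM_\zeta^T$ be the uniform distribution on those
solutions of the subsystem whose shares sum to $\zeta$. Given any such
shares, each test has exactly $4^{t-1}5^{t(t-1)+1}$ completions. Indeed, we
choose the $\sigma_j$ with the required product, choose $\rho_{j,\cdot}$
freely for $j<t$, and then have five choices for $\rho_{t,\cdot}$. It
follows that the shares of different unknowns are independent, that the
completions are conditionally independent given the shares, and that the
distributions $\MM_\zeta^T$ are consistent as $T$ varies.

\vskip 1ex
\begin{lem}\label{l:mask}
If $\zeta$ and $\zeta'$ both pass the tests in $T$, then any set of fewer
than $t$ variables has the same law under $\MM_\zeta^T$ as under
$\MM_{\zeta'}^T$.
\end{lem}
\vskip 1ex

\begin{IEEEproof}
Choose a column $i_0$ and a row $j_0\ge1$ that index no variable in the set.
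Transform a solution as follows. Add $\zeta'_l-\zeta_l$ to each
$\zeta_{l,i_0}$. For each test $\tau$, add
$\sigma_1\cdots\sigma_j[L_\tau(\zeta')-L_\tau(\zeta)]$ to $z_{j,i_0}$ for
$0\le j<j_0$, and multiply $\sigma_{j_0}$ by
$L_\tau(\zeta)/L_\tau(\zeta')$. All constraints still hold, except possibly
\eqref{e:row} for $j=j_0$. But $\sigma_{j_0}\sum_iz_{j_0-1,i}$ is unchanged,
so these equations have a unique solution $\rho_{j_0,\cdot}$ with the old
value of $\rho_{j_0,0}$. The resulting map is a bijection between the two
sets of solutions, whose inverse is obtained by exchanging $\zeta$
and $\zeta'$. It changes only variables in column $i_0$ or row $j_0$.
\end{IEEEproof}
\vskip 1ex

We give each variable an {\em owner}. A test owns its own variables, and a
share is owned by one of the tests in which its unknown appears. Under
$\MM_\zeta^T$, several sets of variables are mutually independent provided
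that owners from different sets have no unknown in common.

\subsubsection{Packing Variables into Angles}

Put $B:=\lceil80/\gamma\rceil$ and
$M:=\lfloor b\log b/(16\log(4B+1))\rfloor$.

\vskip 1ex
\begin{lem}\label{l:weigh}
There is a matrix $\Omega\in\{-1,1\}^{b\times M}$ such that every nonzero
integer vector $u$ with $\|u\|_\infty\le2B$ has $\|\Omega u\|_1\ge b/4$, and
has $\|\Omega u\|_1>200b$ if at least $w$ of its entries are nonzero.
\end{lem}
\vskip 1ex

\begin{IEEEproof}
Choose independent uniform signs, and let $u$ have $s\ge1$ nonzero entries.
By the Littlewood-Offord inequality of Erd\H{o}s \cite{Erd45}, an entry of
$\Omega u$ takes any given value with probability at most
$2^{-s}\binom s{\lfloor s/2\rfloor}\le\min\{1/2,s^{-1/2}\}$. Hoeffding's
inequality for the number of nonzero entries gives
$\Prob\{\|\Omega u\|_1<b/4\}\le e^{-b/8}$. If $\|\Omega u\|_1\le200b$, at
least half of the entries lie in $[-400,400]$. For $s\ge w$, this has
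probability at most
\[ 2^b(801/\sqrt s)^{b/2}=\big(w/(16s)\big)^{b/4}\le2^{-b}. \]
There are at most $(4BM+1)^{\sqrt b}=e^{o(b)}$ vectors with $s\le\sqrt b$,
so their total failure probability tends to zero as $b\to\infty$. There are
at most $(4B+1)^M\le b^{b/16}$ other vectors, and each of them fails with
probability at most $w^{b/4}b^{-b/8}$. This contribution also tends to zero.
\end{IEEEproof}
\vskip 1ex

Exhaustive search finds such a matrix in time $e^{O(b^3)}$. Divide the
variables into $\lceil N_v/M\rceil$ {\em groups} of size at most $M$, and
give each group $b$ circles of its own. The total number of circles is
\begin{equation}\label{e:k}
k=b\lceil N_v/M\rceil=\Theta(N/\log b),
\end{equation}
and in particular $k\le N_c$. Assign distinct columns of $\Omega$ to the
variables of each group. Let $\omega_v\in\{-1,0,1\}^k$ be the column of the
variable $v$, placed on the circles of its group. For integer vectors
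$u=(u_v)$ with $\|u\|_\infty\le2B$, Lemma~\ref{l:weigh} implies:
\begin{itemize}
\item[W1.] If $\sum_vu_v\omega_v=0$, then $u=0$.
\item[W2.] If $\|\sum_vu_v\omega_v\|_1\le200b$, then $u$ has fewer than $t$
nonzero entries.
\end{itemize}
For W2, note that $u$ is nonzero on at most $800$ groups, with fewer than
$w$ nonzero entries in each.

Let $\Phi_B(\alpha):=\sum_{|j|<B}(1-|j|/B)e^{\im j\alpha}\ge0$ be the
Fej\'er kernel. We encode an assignment $s=(s_v)$ by
\begin{equation}\label{e:qs}
q_s(\theta):=\prod_v\Phi_B\big(\ip{\omega_v}\theta-2\pi s_v/5\big).
\end{equation}
By W1, the factor belonging to each group is a probability density on the
angles of that group.

To decode, note that the five functions
$\varphi_j(\alpha):=\frac15\Phi_5(\alpha-2\pi j/5)$, $j\in\FF$, are
nonnegative and sum to one. Given $\theta$, assign to each variable $v$ the
value $j$ with probability $\varphi_j(\ip{\omega_v}\theta)$, independently.
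Let $V_e(\theta)$ be the probability that the constraint $e$ is violated,
and put $V:=\sum_eV_e$. Then
\begin{equation}\label{e:Vfar}
V(\theta)\ge\gamma N_c\ \text{ for all }\theta,\qquad
\text{if the formula is far.}
\end{equation}
Now let $\theta\sim q_s$. Expanding in Fourier series and using W1, we see
that any given $l\le5$ variables are all decoded as in $s$ with probability
\[ \Big[\frac15\sum_{|j|<5}\Big(1-\frac{|j|}5\Big)
\Big(1-\frac{|j|}B\Big)\Big]^l\ge1-\frac{20}B. \]
Therefore
\begin{equation}\label{e:Vsat}
E_{q_s}V\le\gamma N_c/4,\qquad\text{if $s$ satisfies all constraints.}
\end{equation}

\subsubsection{Simulating the Backward Channel}

We use the torus of Section~\ref{ex:torus}, with the present $k$
and $\kappa$. Expanding $e^{\kappa(1+\cos\alpha)}$ in a power series gives
\begin{equation}\label{e:probe}
\mu_{r_*}=\sum_{j\ge0}p_j\nu_j,\qquad
\nu_j(\alpha):=\frac{(1+\cos\alpha)^j}{Z_j},\qquad
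p_j:=\frac{e^{-\kappa}\kappa^jZ_j}{j!\,I_0(\kappa)}\le\frac{(2\kappa)^j}{j!},
\end{equation}
where $Z_j:=E_U(1+\cos\alpha)^j\in[1,2^j]$. Let $J_1,\dots,J_k$ be
independent with distribution $(p_j)$. We think of $J_i$ as the number of
probes of circle $i$. An unprobed circle has a uniform output, and $j$
probes reveal only frequencies up to $j$.

Call two circles adjacent if they belong to the same group, or if their
groups contain variables whose owners have an unknown in common. This graph
has maximum degree $O(Mb)\le b^3$. A {\em cluster} is a connected component
of the subgraph induced by $\{i:J_i\ge1\}$, and its {\em weight} is the sum
of its $J_i$. It is {\em light} if its weight is at most $200b$, and
{\em heavy} otherwise. For a light cluster $\mathcal C$, let $T(\mathcal C)$
be the set of owners of the variables in the groups that meet $\mathcal C$.
It contains at most $200bM\le200b^3$ tests.

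Before going on, we check that every set of at most $200b^3$ tests can be
passed simultaneously. This takes time $N^{O(b^3)}=e^{o(k)}$. If the check
fails, the formula is unsatisfiable and the reduction stops. Otherwise we
define the source $P$ by the following procedure.

\begin{quote}
Draw $J$. Give independent uniform angles to all circles outside the light
clusters. Independently for each light cluster $\mathcal C$, find the
lexicographically first $\zeta$ that passes the tests in $T(\mathcal C)$.
Draw $s\sim\MM_\zeta^{T(\mathcal C)}$, and draw $\theta$ from $q_s$ on the
groups that meet $\mathcal C$. Then draw the angles $\psi_i$,
$i\in\mathcal C$, independently with densities
$\nu_{J_i}(\psi_i-\theta_i)$.
\end{quote}

Only local solutions are used, each found in time $e^{O(b^3)}=N^{O(1)}$.
Since $\nu_j\le2^j$, the conditional density of $P$ given $J$ is at most
$2^{\|J\|_1}$. Hence $P$ has a density
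$p\le E\,2^{\|J\|_1}\le e^{4\kappa k}$.

\subsection{The Rate-Distortion Function of the Source}

Let $\chi_j(r):=I_{|j|}(ar)/I_0(ar)$ be the Fourier coefficients of $\mu_r$.

\vskip 1ex
\begin{lem}\label{l:circle}
We have $2\le a^2\le3$, and
$\log g(r)\le\log g(r_*)-\kappa^2(r-r_*)^2/300$ for all $r\ge0$. Each
$\chi_j$ is bounded by $1$ and is $2$-Lipschitz, and
$\chi_j(r_*)\ge\kappa^{2|j|}$ for $|j|\le20$.
\end{lem}
\vskip 1ex

\begin{IEEEproof}
The power series give $\kappa/2\le I_1(\kappa)\le\kappa I_0(\kappa)/2$ and
$I_0(\kappa)\le3/2$. Thus $2\le a^2\le3$ and $\kappa^2/3\le r_*^2\le1$.
Recall that $I_0(z)=\prod_l(1+z^2/j_l^2)$, where the $j_l$ are the positive
zeros of the Bessel function of order zero, and $j_1^2<6$. So
$G(s):=\log g(\sqrt s)$ has $G''(s)=-\sum_l(s+j_l^2/a^2)^{-2}$. This is
negative everywhere and at most $-1/49$ on $[0,4]$. The choice of $a$ gives
$G'(r_*^2)=0$. For $r\le2$ we obtain
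\[ G(r_*^2)-G(r^2)\ge(r^2-r_*^2)^2/98\ge r_*^2(r-r_*)^2/98. \]
For $r\ge2$, concavity gives
$G(r_*^2)-G(r^2)\ge3(r^2-r_*^2)/98\ge3(r-r_*)^2/98$. This proves the bound
on $g$.

The derivative $\chi_j'(r)$ is $a$ times the covariance of $\cos j\alpha$
and $\cos\alpha$ under $\mu_r$, so $|\chi_j'|\le2$. Finally, for
$1\le j\le20$,
$\chi_j(r_*)\ge(\kappa/2)^j/(2\,j!)\ge(\kappa/80)^j\ge\kappa^{2j}$.
\end{IEEEproof}
\vskip 1ex

We next turn $V$ into a statistic of the source. Each $V_e$ is a
trigonometric polynomial with at most $9^5$ terms. Its coefficients
$\hat V_e(\xi)$ have modulus at most one, and its frequencies satisfy
$\|\xi\|_\infty\le20$ and $\|\xi\|_1\le20b$. Define the real function
\[ h(\psi):=\sum_e\sum_\xi
\frac{\hat V_e(\xi)}{\prod_i\chi_{\xi_i}(r_*)}\,e^{\im\ip\xi\psi}. \]
By Lemma~\ref{l:circle}, the moduli of the coefficients in each inner sum
add up to at most $9^5\kappa^{-40b}$. Each circle enters at most
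$O(M)\le b^2$ of these sums. Put
$K:=\kappa^{-42b}\ge2b^2\,9^5\kappa^{-40b}$. Then changing one angle
changes $h$ by at most $K$. Also, for every $y$ with polar coordinates
$(r_i,\theta_i)$, the Lipschitz bound on the $\chi_j$ gives
\begin{equation}\label{e:hV}
|E_{\mu_y}h-V(\theta)|\le K\sum_i|r_i-r_*|.
\end{equation}
We compare the two kinds of formulas at the total distortion
$\Delta:=k(D_*+\eta)$.

\subsubsection{Satisfiable Formulas}

Here the source is close to one that meets \eqref{e:slb} with equality.

\vskip 1ex
\begin{lem}\label{l:yes}
If the formula is satisfiable, then $E_Ph\le\gamma N_c/3$ and
$R(P,\Delta)\le S(P)+2\eta k$.
\end{lem}
\vskip 1ex

\begin{IEEEproof}
Let $\zeta^*$ pass all tests. Draw $s$ from $\MM_{\zeta^*}$ for the full
system, draw $\theta\sim q_s$, and let $Y$ have angles $\theta$ and all
radii $r_*$. Given $Y$, draw $X^\circ\sim\mu_Y$. Call its law $P^\circ$ and
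its density $p^\circ$. Then
\begin{equation}\label{e:ideal}
I(X^\circ;Y)=S(P^\circ),\qquad E|X^\circ-Y|^2=kD_*,\qquad
E_{P^\circ}h\le\gamma N_c/4,
\end{equation}
where the last bound follows from \eqref{e:Vsat} and \eqref{e:hV}.

By \eqref{e:probe}, we can generate $X^\circ$ by drawing $J$ independently
of $\theta$ and then using the densities $\nu_{J_i}(\psi_i-\theta_i)$.
Condition on $J$. The unprobed angles are uniform and independent of
everything else. Different clusters meet different groups, and the owners of
the variables in those groups have no unknown in common. Hence the clusters
are independent under $P^\circ$, as they are under $P$.

On a light cluster $\mathcal C$, both conditional densities have the form
$E\prod_{i\in\mathcal C}\nu_{J_i}(\psi_i-\theta_i)$. The only difference is
that $s$ is drawn from $\MM_{\zeta^*}^{T(\mathcal C)}$ in one case and from
$\MM_\zeta^{T(\mathcal C)}$ in the other. As a function of $\theta$, the
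product contains only frequencies of $\ell_1$ norm at most $200b$. By W2,
every term in the expansion of \eqref{e:qs} with such a frequency depends on
fewer than $t$ of the $s_v$. By Lemma~\ref{l:mask}, its mean is the same in
the two cases. So, given $J$, the laws $P$ and $P^\circ$ have the same
factors except on the heavy clusters.

Let $W$ be the total weight of the heavy clusters. A connected set of $l$
circles can be traversed by a walk of fewer than $2l$ steps, so there are at
most $kb^{6l}$ such sets. There are therefore at most $k(2b^6)^j$ ways to
choose a connected set together with positive integers on it that sum
to $j$. Each choice agrees with $J$ with probability at most $(2\kappa)^j$.
Since $8b^6\kappa\le\sqrt\kappa/2$,
\[ EW\le k\sum_{j>200b}j\,(4b^6\kappa)^j
\le k\sum_{j>200b}(\sqrt\kappa/2)^j\le\eta k. \]
Thus $X\sim P$ can be coupled with $X^\circ$ so that they differ on at most
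$\eta k$ circles on average. We take $X$ to be conditionally independent
of $Y$ given $X^\circ$. By \eqref{e:ideal},
$E_Ph\le\gamma N_c/4+K\eta k\le\gamma N_c/3$. Changing one source angle
changes $|X-Y|^2$ by at most $4ar_*=4\kappa\le1$, so $E|X-Y|^2\le\Delta$.

It remains to compare the entropies. On a heavy cluster, $P$ is uniform and
$P^\circ$ is a mixture of products of translates of the $\nu_{J_i}$. Since
$E_U\log(1+\cos\alpha)=-\log2$, we have $H(U\|\nu_j)\le j\log4$. Convexity
of relative entropy now gives $H(P\|P^\circ)\le(\log4)EW$. Moreover,
changing one angle changes $\log p^\circ$ by at most $2\kappa$. Hence
\[ H(P\|U)=H(P\|P^\circ)+E_P\log p^\circ
\le(\log4+2\kappa)\eta k+H(P^\circ\|U). \]
By data processing,
$R(P,\Delta)\le I(X;Y)\le S(P^\circ)\le S(P)+2\eta k$.
\end{IEEEproof}

\subsubsection{Far Formulas}

The next bound allows arbitrary reproduction points in $\RR^{2k}$.

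\vskip 1ex
\begin{lem}\label{l:no}
If the formula is far and $E_Ph\le\gamma N_c/2$, then
$R(P,\Delta)\ge S(P)+(\varepsilon-\eta/2)k$.
\end{lem}
\vskip 1ex

\begin{IEEEproof}
Fix $y$ and $\beta>0$. As $\mu_y$ is a product measure, the bounded
differences inequality \cite[Ch.~6]{BLM13} gives
$\log E_{\mu_y}e^{-\beta h}\le-\beta E_{\mu_y}h+\beta^2K^2k/8$. By the
variational formula for relative entropy, every $\nu$ satisfies
\[ H(\nu\|\mu_y)\ge\beta(E_{\mu_y}h-E_\nu h)-\beta^2K^2k/8. \]
Combine this with \eqref{e:identity}, \eqref{e:Vfar}, \eqref{e:hV} and
Lemma~\ref{l:circle}. We get
\begin{align*}
&H(\nu\|U)+\tfrac12E_\nu|X-y|^2+k\log g(r_*)\\
&\quad\ge\beta(\gamma N_c-E_\nu h)-\frac{\beta^2K^2k}8
+\sum_i\Big[\frac{\kappa^2(r_i-r_*)^2}{300}-\beta K|r_i-r_*|\Big]\\
&\quad\ge\beta(\gamma N_c-E_\nu h)-76\beta^2K^2k/\kappa^2.
\end{align*}
Now let $X\sim P$ and $E|X-Y|^2\le\Delta$. Take $\nu$ to be the law of $X$
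given $Y=y$, and average over $Y$. Using $N_c\ge k$ and
$-\log g(r_*)=H_*+D_*/2$, we find that
\[ I(X;Y)\ge S(P)-\eta k/2+k\big[\beta\gamma/2-76\beta^2K^2/\kappa^2\big]. \]
For $\beta=\gamma\kappa^2/(304K^2)$, the bracket equals
$\gamma^2\kappa^{84b+2}/1216$, which is at least $\varepsilon$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t:lb}}\label{s:finish}

We first show that $E_Ph$ and $S(P)$ can be estimated to within $1$, with
probability tending to one, in time $e^{O(k)}$. For $E_Ph$ a sample average
suffices, because $|h|\le KN_c=N^{O(1)}$. For $S(P)$, write
$p(\psi)=E\,p(\psi|J)$. Each $p(\psi|J)$ is a product of explicit
trigonometric polynomials, one for each light cluster, and can be evaluated
to $O(k)$ digits in time $N^{O(1)}$. There are at most $4^k$ vectors $J$
with $\|J\|_1\le k$. By \eqref{e:probe}, the others contribute at most
\[ E\big[2^{\|J\|_1}\ind\{\|J\|_1>k\}\big]
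\le e^{-2k}E\big[(2e^2)^{\|J\|_1}\big]\le e^{-2k+4e^2\kappa k}\le e^{-k}. \]
So $p$ can be evaluated to within $2e^{-k}$ in time $4^kN^{O(1)}$. Since
$p\le e^k$, this determines $p\log p$ to within $O(ke^{-k})$. By Chebyshev's
inequality, an average over $e^{3k}$ uniform points then gives
$H(P\|U)=E_U[p\log p]$ with error tending to zero in probability.

Now suppose that an estimator runs in time $\mathcal T(m)$ and has accuracy
at most $e^{-b^2}$ at block length $m=2k$. Multiply the source by
$\sqrt{mD/\Delta}$. The scaled blocks have squared norm
$mDa^2/(a^2-r_*^2+\eta)$, which is less than $m$ because $D<1$ and $\kappa$
is small. The scaled source therefore belongs to $\PP_m$, and its
rate-distortion function per letter at level $D$ is $R(P,\Delta)/m$.

We run the estimator on a finite-precision version of this source. The
angles of each group can be drawn by rejection sampling, since their density
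is at most $B^M$, and the same applies to each $\nu_{J_i}$ in a light
cluster. So in time $N^{O(1)}$ per block we can sample from a fixed
distribution in $\PP_m$ that is within mean distance $2^{-m}$ of the scaled
source. By \eqref{e:cont}, the effect on the rate is negligible. Let
$\hat R$ be the median of a sufficiently large constant number of runs, and
let $\hat h$ and $\hat S$ be the estimates of $E_Ph$ and $S(P)$. Declare the
formula satisfiable if and only if it passed the check in
Section~\ref{s:construction} and
\[ \hat h\le0.4\,\gamma N_c\qquad\text{and}\qquad
m\hat R\le\hat S+\varepsilon k/2. \]

Since $\varepsilon=e^{-1190\,b\log b}$ and $b_0\le b\le(\log N)^{1/3}$, each
of $\eta$, $e^{-b^2}$ and $1/k$ is at most $\varepsilon/100$. Suppose all
three estimates are accurate, as happens with probability at least $2/3$.
By Lemma~\ref{l:yes}, a satisfiable formula meets both conditions. A far
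formula that meets the first condition has $E_Ph\le\gamma N_c/2$, and so by
Lemma~\ref{l:no} it fails the second. The decision is therefore correct.

The total time is $N^{O(1)}\mathcal T(m)+e^{O(m)}$, and $m=O(N/\log b)$
by \eqref{e:k}. If $\mathcal T(m)=O(b^{4cm})$, this is at most
$\exp\{O(c+1/\log b)N\}$. For small enough $c$ and large enough $b_0$, it is
$O(e^{c_0N})$, contrary to Gap-ETH.

For part (i), take $b=\lfloor\sqrt{\log(1/\delta)}\rfloor$, which is at
least $b_0$ when $\delta_0$ is small. Then $\delta\le e^{-b^2}$ and
$\log(1/\delta)\le b^4$. For part (ii), take
$b=\lfloor(\log N)^{1/3}\rfloor$. Then $1/m\le e^{-b^2}$ and $\log m\le b^4$
for large $N$. This completes the proof.

\subsection{Proofs of Corollaries~\ref{c:poly}--\ref{c:mle}}

A uniformly consistent estimator has accuracy $\delta$ for every fixed
$\delta>0$. By Theorem~\ref{t:lb}(i), it cannot run in time $O(C^m)$ for
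any $C$. This gives the negative statement of Corollary~\ref{c:threshold}.
It also gives that of Corollary~\ref{c:poly}, since every large $m$ equals
$\lfloor\alpha\log n\rfloor$ for some $n=e^{O(m)}$. The positive statements
follow from Theorem~\ref{t:ub}, with $\delta=2n^{-1/(Am)}$ for
Corollary~\ref{c:poly} and $\delta=\max\{1/m,2e^{-\ell_m/A}\}$ for
Corollary~\ref{c:threshold}. The bound $n^{-1/4}$ is
Theorem~\ref{t:samples} with $\alpha\le1/(4A)$.

The quantity in Corollary~\ref{c:mle} is $-F(P_n,1/2)-\frac m2\log2\pi$.
Multiplying the data by $\sqrt{2\lambda}$ replaces $F(P_n,1/2)$ by
$F(P_n,\lambda)$. Take $n=\lceil e^{4Am}\rceil$, and apply the supposed
algorithm at each multiple $\lambda$ of $\delta$ in $[0,\Lambda]$, taking
medians of repeated runs. By \eqref{e:dual} and Theorem~\ref{t:samples},
this is an estimator with accuracy $O(\delta)$ and running time
$O(e^{4ACm})$. For small $\delta$, it contradicts Theorem~\ref{t:lb}(i).

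\subsection{Proof of Theorem~\ref{t:design}}

For $Q$ on $\BB$, let
\[ \tilde R(P,Q):=\frac1m\max_{0\le\lambda\le\Lambda}
[F(P,Q,\lambda)-\lambda mD]. \]
By \eqref{e:dual}, $R_m(P,D)\le\tilde R(P,Q)\le R_m(P,Q,D)$.

For the first claim, take a $(1/m)$-optimal $Q$ on $\BB$, and let $Q'$ be
the empirical distribution of $n$ independent draws from $Q$. For each
$x\in\BB$ and $\lambda\le\Lambda$,
\[ E|\log f_{Q',\lambda}(x)-\log f_{Q,\lambda}(x)|\le e^{4\Lambda m}/\sqrt n. \]
Integrate over $x$ and sum over the multiples $\lambda$ of $1/m$. By the
Lipschitz bound in $\lambda$, some $Q'$ with $n=e^{O(m)}$ has
$\tilde R(P,Q')\le\tilde R(P,Q)+O(1/m)$. By \eqref{e:net}, the mixture
$\bar Q:=(Q'+Q_0)/2$ satisfies
$R_m(P,\bar Q,D)\le\tilde R(P,Q')+(\log2)/m$, as required.

For the second claim, run the supposed algorithm twice and project both
outputs onto $\BB$. With probability at least $8/9$, the smaller of the two
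values $\tilde R(P,Q)$ is within $\delta$ of $R_m(P,D)$. By
\eqref{e:uniform}, both values can be estimated to within $\delta$, with
probability tending to one, from $e^{O(m)}$ samples and a grid of slopes.
This gives an estimator with accuracy $2\delta$ and running time
$e^{O(m)}(\log(1/\delta))^{O(cm)}$. For small enough $c$ and $\delta$, that
contradicts Theorem~\ref{t:lb}(i).

\begin{thebibliography}{99}

\bibitem{AK01} A.~Antos and I.~Kontoyiannis, ``Convergence properties of
functional estimates for discrete distributions,'' {\em Random Structures
Algorithms}, vol.~19, 2001.

\bibitem{Ari72} S.~Arimoto, ``An algorithm for computing the capacity of
arbitrary discrete memoryless channels,'' {\em IEEE Trans. Inform. Theory},
vol.~18, 1972.

\bibitem{Bla72} R.~E. Blahut, ``Computation of channel capacity and
rate-distortion functions,'' {\em IEEE Trans. Inform. Theory}, vol.~18, 1972.

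\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart, {\em Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{Bou73} P.~Boukris, ``An upper bound on the speed of convergence of
the Blahut algorithm for computing rate-distortion functions,'' {\em IEEE
Trans. Inform. Theory}, vol.~19, 1973.

\bibitem{BG22} A.~Broadbent and A.~B. Grilo, ``QMA-hardness of consistency
of local density matrices with applications to quantum zero-knowledge,''
{\em SIAM J. Comput.}, vol.~51, 2022.

\bibitem{Csi74} I.~Csisz\'ar, ``On an extremum problem of information
theory,'' {\em Studia Sci. Math. Hungar.}, vol.~9, 1974.

\bibitem{Din16} I.~Dinur, ``Mildly exponential reduction from gap 3SAT to
polynomial-gap label-cover,'' ECCC Report TR16-128, 2016.

\bibitem{DDF14} A.~Duc, S.~Dziembowski, and S.~Faust, ``Unifying leakage
models: From probing attacks to noisy leakage,'' in {\em Proc. EUROCRYPT},
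2014.

\bibitem{DFKNS92} C.~Dwork, U.~Feige, J.~Kilian, M.~Naor, and S.~Safra,
``Low communication 2-prover zero-knowledge proofs for NP,'' in {\em Proc.
CRYPTO}, 1992.

\bibitem{Erd45} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,''
{\em Bull. Amer. Math. Soc.}, vol.~51, 1945.

\bibitem{ER63} P.~Erd\H{o}s and A.~R\'enyi, ``On two problems of information
theory,'' {\em Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~8, 1963.

\bibitem{GSV99} O.~Goldreich, A.~Sahai, and S.~Vadhan, ``Can statistical
zero knowledge be made non-interactive? or On the relationship of SZK and
NISZK,'' in {\em Proc. CRYPTO}, 1999.

\bibitem{GM26} P.~Gupta and S.~Mukherjee, ``Certified algorithms for
Gaussian location mixture NPMLEs via discretized gradient flows,''
arXiv:2611.19882, 2026.

\bibitem{HK08} M.~T. Harrison and I.~Kontoyiannis, ``Estimation of the
rate-distortion function,'' {\em IEEE Trans. Inform. Theory}, vol.~54, 2008.
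Longer version: arXiv:cs/0702018.

\bibitem{ISW03} Y.~Ishai, A.~Sahai, and D.~Wagner, ``Private circuits:
Securing hardware against probing attacks,'' in {\em Proc. CRYPTO}, 2003.

\bibitem{Kil88} J.~Kilian, ``Founding cryptography on oblivious transfer,''
in {\em Proc. STOC}, 1988.

\bibitem{LLM21} J.~C.~H. Lee, J.~Li, C.~Musco, J.~M. Phillips, and W.~M.
Tai, ``Finding an approximate mode of a kernel density estimate,'' in
{\em Proc. ESA}, 2021.

\bibitem{LHS22} E.~Lei, H.~Hassani, and S.~Saeedi Bidokhti, ``Neural
estimation of the rate-distortion function with applications to operational
source coding,'' arXiv:2204.01612, 2022.

\bibitem{LMW23} X.~Luo, C.~Musco, and C.~Widdershoven, ``Dimensionality
reduction for general KDE mode finding,'' in {\em Proc. ICML}, 2023.
arXiv:2305.18755.

\bibitem{MR17} P.~Manurangsi and P.~Raghavendra, ``A birthday repetition
theorem and complexity of approximating dense CSPs,'' in {\em Proc. ICALP},
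2017.

\bibitem{Pan03} L.~Paninski, ``Estimation of entropy and mutual
information,'' {\em Neural Comput.}, vol.~15, 2003.

\bibitem{PY91} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization,
approximation, and complexity classes,'' {\em J. Comput. System Sci.},
vol.~43, 1991.

\bibitem{PS25} Y.~Polyanskiy and M.~Sellke, ``Nonparametric MLE for Gaussian
location mixtures: Certified computation and generic behavior,''
arXiv:2503.20193, 2025.

\bibitem{RS22} P.~Rigollet and A.~J. Stromme, ``On the sample complexity of
entropic optimal transport,'' arXiv:2206.13472, 2022.

\bibitem{Wu26} S.~Wu, S.~Xu, L.~Chen, Q.~Sun, H.~Wu, H.~Wu, and W.~Zhang,
``A survey of learn-to-compute paradigms for rate-distortion-type
problems,'' arXiv:2607.05417, 2026.

\bibitem{YENM23} Y.~Yang, S.~Eckstein, M.~Nutz, and S.~Mandt, ``Estimating
the rate-distortion function by Wasserstein gradient descent,'' in
{\em Proc. NeurIPS}, 2023. arXiv:2310.18908.

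\bibitem{YM22} Y.~Yang and S.~Mandt, ``Towards empirical sandwich bounds on
the rate-distortion function,'' in {\em Proc. ICLR}, 2022. arXiv:2111.12166.

\end{thebibliography}

\end{document}
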